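# When one round of the federated Kaczmarz algorithm is enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask when server computation can replace communication in the federated Kaczmarz algorithm of Jeong, Needell and Wu. With exact solves and full participation, the algorithm reaches the solution in its first round or never. When each client holds one difference between points of $\mathbb R^d$, one round suffices from almost every start exactly when the graph of participating clients is generically rigid in $\mathbb R^d$. For Gaussian data in $n$ unknowns, one round suffices with $n$ participating clients. With fewer, no number of server iterations gives arbitrary accuracy in a bounded number of rounds. For general systems, deciding whether one round suffices is at least as hard as testing whether a symbolic determinant vanishes. Finally, we give an explicit rate for every finite number of server iterations. With one iteration per client, the server matches the best weighted average of the updates up to a constant factor, without knowing the weights.

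## 1 Introduction

In this paper, we study what the server of a federated linear solver gains by computing more. The randomized Kaczmarz algorithm (RK) [2] solves a consistent system $Ax=b$, $A\in\mathbb R^{m\times n}$, by projecting onto one randomly chosen equation at a time. In the federated setting [3], the equations are divided among $M\ge2$ clients, and client $i$ holds a block $A_ix=b_i$ with $A_i\neq0$ and solution set $C_i$. Jeong, Needell and Wu [1] proposed the following method. Its server reads each update as a hyperplane and runs RK on these hyperplanes.

> **Algorithm 1 (FedRK [1]).** For $t=0,1,\dots$:
> 1. Sample a set $S^{(t)}$ of $N$ clients.
> 2. Each $i\in S^{(t)}$ runs $\tau$ iterations of RK from $x^{(t)}$ and returns its displacement $\Delta_i$.
> 3. For each $\Delta_i\ne0$, the server forms the equation $\langle\Delta_i,z\rangle=\langle\Delta_i,x^{(t)}+\Delta_i\rangle$.
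> 4. Starting at $x^{(t)}$, the server runs $\tau_g$ iterations of RK on these equations, sampled uniformly. The result is $x^{(t+1)}$.

Linear convergence is proved in [1] when $\tau_g=1$ and when $\tau=\infty$. In the second case the proof uses only the first server iteration, so the rate does not depend on $\tau_g$. Yet server iterations need no communication. We therefore ask how many rounds they can save, and in particular when a single round is enough. We work in the second scenario of [1].

**Assumption 1.** The local solves are exact ($\tau=\infty$), so $x^{(t)}+\Delta_i$ is the projection of $x^{(t)}$ onto $C_i$. The sets $S^{(t)}$ are independent uniform $N$-subsets of $[M]$.

All updates lie in the row space of $A$. We may move the solution nearest to $x^{(0)}$ to the origin and restrict to that space, so the next assumption loses no generality.

**Assumption 2.** The only solution is $x^*=0$.

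Let $Q_i$ be the orthogonal projection onto the row space of $A_i$. We write $\tau_g=\infty$ when the server projects exactly onto the intersection of its hyperplanes. By the system *with $n$ right-hand sides* we mean the equations $A_iX=0$ for $X\in\mathbb R^{n\times n}$, treated as one system in $n^2$ unknowns with the Frobenius norm. Our first result explains the special role of the first round.

**Theorem 1.** *Let $N=M$, $\tau_g=\infty$ and $x^{(0)}\neq0$, and put $\rho=\min_{w\in\mathbb R^M}\|I-\sum_iw_iQ_i\|_2<1$. Then*
$$\left(\frac{\|x^{(1)}\|}{\|x^{(0)}\|}\right)^t\le\frac{\|x^{(t)}\|}{\|x^{(0)}\|}\le\rho^t,\qquad t=1,2,\dots$$
*In particular, the solution is reached in the first round or never. With $n$ right-hand sides, some start attains the upper bound for every $t$.*

Call $S\subseteq[M]$ **decisive** if a round with participants $S$ and $\tau_g=\infty$ reaches the solution from almost every start. Lemma 1 below gives a dichotomy, valid for almost every start:

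- If $S$ is decisive, one round with $O(\log(1/\varepsilon))$ server iterations gives mean squared error $\varepsilon$. The implied constant depends on the system and the start.
- Otherwise, the error after that round has a positive lower bound independent of $\tau_g$.

Our main result identifies the decisive sets for systems of pairwise differences, which arise in consensus and localization. Let $([\nu],E)$ be a connected graph. The unknowns are $x_1,\dots,x_\nu\in\mathbb R^d$, and each edge $uv\in E$ is a client holding the $d$ equations
$$x_u-x_v=b_{uv}.\tag{1}$$
Any spanning tree determines the solution up to translation, but for $d\geq2$ FedRK needs more. Informally, a graph is *generically rigid* in $\mathbb R^d$ if a generic structure of bars and joints built on it cannot be deformed. Section 2.2 gives the definition.

**Theorem 2.** *For a consistent system (1) and any $d\ge1$, a set $S\subseteq E$ is decisive if and only if the graph $([\nu],S)$ is generically rigid in $\mathbb R^d$.*

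For Gaussian data, as in the experiments of [1], the number of participants decides the matter, regardless of how many equations they hold. Here the negative statement covers every number of rounds and is uniform in $\tau_g$.

**Theorem 3.** *Let the blocks $A_i\in\mathbb R^{r_i\times n}$ have independent standard Gaussian entries, where $2\le r_i<n$ and $\sum_ir_i\ge n$. Fix $x^{(0)}\ne0$. For almost every $A$:*

*(a) If $N\ge n$ and $\tau_g=\infty$, then $x^{(1)}=0$.*

*(b) If $2\le N<n$, then for every $t\geq1$,*
$$\lim_{\varepsilon\to0}\ \sup_{1\le\tau_g\le\infty}\mathbb P\big(\|x^{(t)}\|\le\varepsilon\big)=0,$$
*where the probability is over the choices of the algorithm.*

For general systems, the question contains the symbolic determinant problem of Edmonds [4], whose derandomization is tied to circuit lower bounds [5].

**Theorem 4.** *Let $L(z)$ be a square matrix whose entries are $0$ or $\pm z_l$, for variables $z_1,\dots,z_p$, with no zero row or column. One can construct in polynomial time a system with coefficients in $\{0,\pm1\}$ and at most three equations per client, such that $[M]$ is decisive if and only if $\det L\not\equiv0$.*

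Finally, we consider finitely many server iterations on an arbitrary system. For $\mu\ge0$ and $w\in\mathbb R^S$, define
$$K_\mu(w)=I-\Big(I-\sum_{i\in S}w_iQ_i\Big)^2-\mu\sum_{i\in S}w_i^2Q_i,\qquad \gamma_\mu=\sup_{(w^S)}\lambda_{\min}\big(\mathbb E_SK_\mu(w^S)\big).$$
The supremum is over all choices of one weight vector $w^S$ for each $N$-subset $S$.

**Theorem 5.** *Let $\tau_g<\infty$ and $\mu=N/(2\tau_g)$. Then*
$$\mathbb E\|x^{(t)}\|^2\le(1-\gamma_\mu/2)^t\|x^{(0)}\|^2 .$$
*With $n$ right-hand sides, $\gamma_\mu$ is unchanged, and the supremum of $\mathbb E\|X^{(1)}\|^2/\|X^{(0)}\|^2$ over all nonzero starts is at least $1-2\gamma_\mu$.*

**Corollary 1.** *Let $\tau_g<\infty$, and let $W=\sum_{i=1}^Mw_iQ_i\neq0$ with all $w_i\ge0$. Then*
$$\gamma_\mu\ge\frac{\lambda_{\min}(W)}{\lambda_{\max}(W)+c\max_iw_i},\qquad c=\frac{M(M-N)}{N(M-1)}+\frac{M}{2\tau_g}.$$
*In particular, let $\kappa$ be the infimum of the condition numbers of such matrices $W$. If $N=M$ and $\tau_g\ge M$, then*
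$$\mathbb E\|x^{(t)}\|^2\le\Big(1-\frac1{3\kappa}\Big)^t\|x^{(0)}\|^2.$$

For comparison, averaging with the best fixed nonnegative weights and step size has worst-case squared-error factor $((\kappa-1)/(\kappa+1))^2\geq1-4/\kappa$. Those weights depend on the clients' private data. FedRK needs no weights, and its $M$ server iterations cost $O(Mn)$ operations, as one average does.

### 1.1 Contribution

To our knowledge, the link with rigidity, the criteria in Theorems 2–4 and the dependence on $\tau_g$ in Theorem 5 are new. The closest earlier work is the following.

For $N=M$ and $\tau=\tau_g=\infty$, FedRK coincides with the parallel circumcentered-reflection method of Barros, Behling, Guigues and Santos [6]. Optimal combinations of block projections also appear in [7]. The authors of [6] prove linear convergence and show that each step is at least as good as any convex average of the projections. The upper bound in Theorem 1 is the same comparison with arbitrary weights. They also observe one-step convergence when every $C_i$ is a hyperplane; see [8] for the sequential method. Our results concern clients with several equations, where one-step convergence can either hold or fail. A sharp rate for the sequential method on two subspaces is given in [9].

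The lower bound in Theorem 1 is an analogue of a theorem of Vecharynski and Langou [10] on restarted GMRES. The quantity $\rho$ is analogous to the ideal GMRES bound [11], and for (1) it is the optimal averaging rate of Xiao and Boyd [12]. Extrapolated averaging [13, 14] adapts one step size, whereas Corollary 1 competes with all $M$ weights.

### 1.2 Organization

Section 2 describes a single round, proves a technical theorem on rigidity, and then proves the results above. Section 3 works out three examples, and Section 4 discusses the scope of the results.

## 2 Main Results

### 2.1 Notation

Consider a round that starts at $x$, has participants $S$, and ends at $x^+$. Since $\Delta_i=-Q_ix$, the server's equations are $\langle Q_ix,z\rangle=0$. Put
$$V_S(x)=\operatorname{span}\{Q_ix:i\in S\},$$
and let $F_S(x)$ be the projection of $x$ onto $V_S(x)^\perp$. Thus $x^+=F_S(x)$ when $\tau_g=\infty$, and $S$ is decisive exactly when $x\in V_S(x)$ for almost every $x$.

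If $V_S(x)=\{0\}$, then $x^+=x$. Otherwise, let $U$ be the matrix whose $N'\le N$ columns are the nonzero vectors $Q_ix$, normalized, and put $H=UU^T/N'$. Then $0\preceq H\preceq I$, and the server iterates $z_0=x,z_1,\dots$ satisfy
$$\mathbb E(z_{l+1}\mid z_l)=(I-H)z_l,\qquad \mathbb E(\|z_{l+1}\|^2\mid z_l)=\|z_l\|^2-\langle z_l,Hz_l\rangle.\tag{2}$$

**Lemma 1.** *(a) For every $\tau_g$, we have $\|x^+\|\ge\|F_S(x)\|$. If $\sigma$ is the smallest nonzero singular value of $U$, then*
$$\mathbb E\|x^+-F_S(x)\|^2\le(1-\sigma^2/N)^{\tau_g}\|x\|^2.$$
*(b) There is an open set $\Omega$ of full measure such that $F_S$ vanishes either everywhere on $\Omega$ or nowhere on $\Omega$.*

*Proof.* Every server step lies in $V_S(x)$. Hence $z_l=F_S(x)+v_l$ with $v_l\in V_S(x)$, and $\|z_l\|^2=\|F_S(x)\|^2+\|v_l\|^2$. Since $\langle z_l,Hz_l\rangle\ge(\sigma^2/N)\|v_l\|^2$, part (a) follows from (2).

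For (b), let $Y(x)$ have the columns $Q_ix$, $i\in S$. Let $\Omega$ be the set where both $Y(x)$ and $[Y(x)\ \ x]$ attain their maximal ranks. Its complement is a proper algebraic set. Both ranks are constant on $\Omega$, and $F_S(x)=0$ exactly when they agree. ∎

### 2.2 A technical theorem

For $x,f\in(\mathbb R^d)^\nu$, put
$$s_{uv}(x,f)=\langle x_u-x_v,\,f_u-f_v\rangle.$$
This is half the derivative of $\|x_u-x_v\|^2$ when the points move with velocities $f$. We call $f$ a *flex* of the graph $([\nu],S)$ at $x$ if $s_{uv}(x,f)=0$ for all $uv\in S$. The graph is *generically rigid* in $\mathbb R^d$ if, for almost every $x$, every flex satisfies $s_{uv}(x,f)=0$ for all pairs $u,v$; see [15].

With $\bar x=\nu^{-1}\sum_ux_u$, expansion gives
$$\sum_{u<v}s_{uv}(x,f)=\nu\sum_u\langle x_u-\bar x,f_u\rangle.\tag{3}$$
So this sum vanishes exactly when $f$ preserves the moment of inertia $\sum_u\|x_u-\bar x\|^2$ to first order. We show that, generically, preserving this one quantity forces every distance to be preserved. The tool is the classical projective invariance of flexes (see [16]), and we verify the formula that we need.

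**Theorem 6.** *Let $\Omega\subseteq(\mathbb R^d)^\nu$ be open and of full measure. Suppose that $\sum_{u<v}s_{uv}(x,f)=0$ for every $x\in\Omega$ and every flex $f$ of $([\nu],S)$ at $x$. Then $([\nu],S)$ is generically rigid in $\mathbb R^d$.*

*Proof.* First let $d=1$. If the graph were disconnected, the indicator of a component would be a flex at every $x$. For this flex, (3) is a nonzero linear function of $x$, which contradicts the hypothesis. So the graph is connected, and every flex is constant whenever the $x_u$ are distinct.

Now let $d\ge2$. Fix $x\in\Omega$ such that any two of the $x_u$ are linearly independent and no three are collinear. Almost every $x$ has these properties. Let $f$ be a flex at $x$. For small $a\in\mathbb R^d$, define
$$\ell_u(a)=1+\langle a,x_u\rangle,\qquad x_u'=\frac{x_u}{\ell_u},\qquad f_u'=\frac{f_u+\langle x_u,f_u\rangle a}{\ell_u}.$$
Then
$$\langle x_u',f_u'\rangle=\frac{\langle x_u,f_u\rangle}{\ell_u},\qquad \langle x_v',f_u'\rangle=\frac{\langle x_v,f_u\rangle+(\ell_v-1)\langle x_u,f_u\rangle}{\ell_u\ell_v}.$$
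Subtracting gives $\langle x_u'-x_v',f_u'\rangle=\langle x_u-x_v,f_u\rangle/(\ell_u\ell_v)$. Adding the same identity with $u$ and $v$ exchanged, we obtain
$$s_{uv}(x',f')=\frac{s_{uv}(x,f)}{\ell_u(a)\ell_v(a)}.$$

In particular, $f'$ is a flex at $x'$. Since $\Omega$ is open, $x'\in\Omega$ for all small $a$, and the hypothesis applies to $(x',f')$. Clearing denominators gives
$$\sum_{u<v}s_{uv}(x,f)\prod_{w\ne u,v}\ell_w(a)=0.\tag{4}$$
The left side is a polynomial in $a$, so (4) holds for every $a\in\mathbb R^d$.

Fix a pair $u,v$. The affine space $\Lambda=\{a:\ell_u(a)=\ell_v(a)=0\}$ is nonempty, because $x_u$ and $x_v$ are independent. If another $\ell_w$ vanished identically on $\Lambda$, it would be a linear combination of $\ell_u$ and $\ell_v$. Then $(1,x_w)$ would be a combination of $(1,x_u)$ and $(1,x_v)$, and the three points would be collinear. Hence some $a\in\Lambda$ has $\ell_w(a)\ne0$ for all $w\ne u,v$.

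At this $a$, every term of (4) other than the term for $u,v$ contains the factor $\ell_u$ or $\ell_v$ and vanishes. Therefore $s_{uv}(x,f)=0$. ∎

### 2.3 Proof of Theorem 2, Theorem 3 and Theorem 4

*Roadmap of the proof for Theorem 2:* The matrix that the server assembles is the rigidity matrix of the current error. The error left by an exact round is therefore a flex. It is zero exactly when all flexes preserve the moment of inertia.

*Proof of Theorem 2.* After translation, all $b_{uv}$ are zero. Since $([\nu],E)$ is connected, the row space of the system is $\{x:\bar x=0\}$. The vector $Q_{uv}x$ equals $\frac12(x_u-x_v)$ at $u$, equals $\frac12(x_v-x_u)$ at $v$, and is zero elsewhere. Thus
$$\langle Q_{uv}x,f\rangle=\tfrac12s_{uv}(x,f),$$
and the orthogonal complement of $V_S(x)$ in $(\mathbb R^d)^\nu$ is the space of flexes at $x$.

By (3), a configuration with $\bar x=0$ lies in $V_S(x)$ if and only if $\sum_{u<v}s_{uv}(x,f)=0$ for every flex $f$. The latter condition is unchanged when all points $x_u$ are translated by the same vector.

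If the graph is generically rigid, the condition holds almost everywhere, so $S$ is decisive. Conversely, if $S$ is decisive, Lemma 1(b) and translation invariance show that the condition holds on an open subset of $(\mathbb R^d)^\nu$ of full measure. Theorem 6 then applies. ∎

*Roadmap of the proof for Theorem 3:* Once the random choices are fixed, the iterates are rational functions of $A$, so a single matrix can certify their generic behavior. One such matrix handles the exact server and, by continuity, all large $\tau_g$. A second argument handles each remaining $\tau_g$.

*Proof of Theorem 3.* By scaling and rotational invariance, take $x^{(0)}=e_1$. The entries of $Q_i=A_i^T(A_iA_i^T)^{-1}A_i$ are rational functions of $A_i$. We use repeatedly that a nonzero rational function is nonzero almost everywhere.

(a) Given $h\ne0$, choose a unit vector $q$ orthogonal to neither $h$ nor $e_1$. Suppose the rows of $A_i$ are $q$ and $r_i-1$ independent vectors orthogonal to $q$ and $e_1$. Then $\langle h,Q_ie_1\rangle=\langle h,q\rangle\langle q,e_1\rangle\ne0$. So for Gaussian $A_i$, the vector $Q_ie_1$ almost surely avoids any fixed proper subspace. These random vectors are independent, and hence any $n$ of them almost surely span $\mathbb R^n$.

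(b) *Step 1: the exact server.* Fix $S^{(0)},\dots,S^{(t-1)}$, and let $y_0=e_1$ and $y_{s+1}=F_{S^{(s)}}(y_s)$. Let $Y_s$ have the columns $Q_iy_s$, $i\in S^{(s)}$. We claim that, for almost every $A$, all $Y_s$ have rank $N$ and $y_t\ne0$.

We first exhibit one such $A$. Let $Z=\operatorname{span}\{e_3,\dots,e_{N+1}\}$. Choose nonzero $\xi_1,\dots,\xi_M\in Z$ such that any $N$ of them are affinely independent, and such that the same holds for the points $\xi_i/\|\xi_i\|^2$. Almost every choice works. The vectors
$$g_i=e_1-e_2+\xi_i,\qquad h_i=e_2+\xi_i/\|\xi_i\|^2$$
are orthogonal. Let the rows of $A_i$ be $g_i$, $h_i$, and $r_i-2\le n-3$ independent vectors orthogonal to $e_1,e_2,\xi_i$. Then
$$Q_ie_1=g_i/\|g_i\|^2,\qquad Q_i(e_1+e_2)=h_i/\|h_i\|^2.$$
For every $N$-subset $S$, it follows that
$$V_S(e_1)=\mathbb R(e_1-e_2)\oplus Z,\qquad V_S(e_1+e_2)=\mathbb Re_2\oplus Z.$$
Both spaces have dimension $N$. The iterates are $e_1,\ \frac12(e_1+e_2),\ \frac12e_1,\dots$, and none of them is zero.

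Now use the formula $y_{s+1}=y_s-Y_s(Y_s^TY_s)^{-1}Y_s^Ty_s$. By induction, $y_s$ and $\det(Y_s^TY_s)$ are rational functions of $A$ that are defined and nonzero at the matrix just constructed. This proves the claim.

*Step 2: large $\tau_g$.* Fix $A$ for which the claim holds for all sequences of participants, and condition on one sequence. Near $y_s$, the vectors $Q_ix$, $i\in S^{(s)}$, remain independent. So $F_{S^{(s)}}$ is continuous there, and $\sigma$ is bounded below. Lemma 1(a), Markov's inequality and induction on $s$ show that $x^{(t)}\to y_t$ in probability as $\tau_g\to\infty$.

Let $\varepsilon_0>0$ be half the minimum of $\|y_t\|$ over the finitely many sequences. Then $\mathbb P(\|x^{(t)}\|\le\varepsilon_0)$ tends to zero as $\tau_g\to\infty$, and it equals zero for $\tau_g=\infty$.

*Step 3: fixed $\tau_g<\infty$.* Fix the list of clients whose equations the server uses in its $t\tau_g$ steps. A step in round $s$ has the form
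$$z\mapsto z-\frac{\langle Q_ix^{(s)},z\rangle}{\|Q_ix^{(s)}\|^2}\,Q_ix^{(s)}.$$
Carry out these steps with rational functions of $A$. If a denominator is identically zero, then for almost every $A$ this list cannot occur, since zero updates are discarded. Otherwise $x^{(t)}$ is a rational function of $A$, and we show that it is nonzero.

Put $\delta=1/(2t\tau_g)$. Since $r_i<n$, there is a nonempty open set of matrices with $\|Q_ie_1\|<\delta$ for all $i$. Choose one at which no denominator vanishes. Each step subtracts $\langle q,z\rangle q$, where $\|z\|\le1$ and $q$ is a unit vector in the range of some $Q_i$. As $|\langle q,e_1\rangle|=|\langle q,Q_ie_1\rangle|<\delta$, the step changes the first coordinate by less than $\delta$. So $\langle x^{(t)},e_1\rangle\ge\frac12$ at this matrix.

There are countably many lists in all. Hence, for almost every $A$ and all finite $t$ and $\tau_g$, the iterate $x^{(t)}$ takes finitely many values, none of them zero.

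To finish, let $\eta>0$. By Step 2 there is $k_0$ such that $\mathbb P(\|x^{(t)}\|\le\varepsilon_0)\le\eta$ for $k_0\le\tau_g\le\infty$. By Step 3, if $\varepsilon$ is small enough, then $\mathbb P(\|x^{(t)}\|\le\varepsilon)=0$ for all $\tau_g<k_0$. ∎

*Roadmap of the proof for Theorem 4:* The condition $x\in V_{[M]}(x)$ asks for weights with $x=\sum_iw_iQ_ix$. A coordinate held by exactly two clients forces their weights to sum to one. Chains of such coordinates leave one free parameter for each column of $L$.

*Proof of Theorem 4.* Let $L$ be $k\times k$. The unknown $x$ consists of $y\in\mathbb R^k$ with basis vectors $e_j$, of $z\in\mathbb R^p$ with basis vectors $f_l$, and of auxiliary coordinates with basis vectors $g_j$ and $h_{i,a}$. All right-hand sides are zero. There are three types of clients.

1. For each $l$, one client holds the row $f_l$.
2. For each $j$, one client holds the rows $e_j$ and $g_j$.
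3. Suppose that column $i$ of $L$ has $k_i$ nonzero entries. If the $s$-th of them is $\epsilon z_l$ and lies in row $j$, put $v_{i,2s-1}=e_j+\epsilon f_l$ and $v_{i,2s}=e_j-\epsilon f_l$. For $1\le a\le2k_i$, client $(i,a)$ holds $v_{i,a}$. For $1\le a<2k_i$, both $(i,a)$ and $(i,a+1)$ also hold $h_{i,a}$.

Every basis vector occurs as a row, so the solution is unique. Each client has at most three rows. They are orthogonal, so the client's projection is the sum of the projections onto its rows.

Let all coordinates of $x$ be nonzero, and consider the equation $x=\sum_\alpha w_\alpha Q_\alpha x$, where $\alpha$ runs over the clients. The $z$-coordinates can always be matched by the weights of the first type, which occur nowhere else. The $g$-coordinates force the weights of the second type to equal $1$. The $h$-coordinates say that $w_{i,a}+w_{i,a+1}=1$. Equivalently, for a free parameter $c_i$, we have $w_{i,a}=\frac12+c_i$ for odd $a$ and $w_{i,a}=\frac12-c_i$ for even $a$.

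An entry $\epsilon z_l$ in position $(j,i)$ then contributes
$$\Big(\frac12+c_i\Big)\frac{y_j+\epsilon z_l}2+\Big(\frac12-c_i\Big)\frac{y_j-\epsilon z_l}2=\frac{y_j}2+c_i\epsilon z_l$$
to the $e_j$-coordinate. So the remaining equations are $y=y+\frac12Dy+L(z)c$, where the invertible diagonal matrix $D$ counts the nonzero entries in each row of $L$.

Thus $x\in V_{[M]}(x)$ if and only if $Dy$ lies in the range of $L(z)$. If $\det L\not\equiv0$, this holds almost everywhere. If $\det L\equiv0$, then for every $z$ it fails for almost every $y$. ∎

### 2.4 Proof of Theorem 1, Theorem 5 and Corollary 1

*Roadmap of the proofs:* Define
$$\Phi_\mu(S,x)=\sup_{w\in\mathbb R^S}\langle x,K_\mu(w)x\rangle.$$
This is the largest decrease in squared error obtainable by weighting the updates, less a penalty on the weights. In particular, $\Phi_0(S,x)=\|x\|^2-\|F_S(x)\|^2$. Lemma 2 shows that stopping the server early acts as such a penalty. It compares the iterates with their means, a standard device for RK (see [17]). Lemma 3 finds the worst start by duality.

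**Lemma 2.** *Let $k=\tau_g<\infty$ and $\mu=N/(2k)$. Given $S$ and $x$,*
$$\|x\|^2-\mathbb E\|x^+\|^2\ge\tfrac12\Phi_\mu(S,x).$$
*If $Q_ix\ne0$ for all $i\in S$, then the left side is at most $2\Phi_\mu(S,x)$.*

*Proof.* If all $Q_ix$ vanish, both sides are zero. Otherwise, the substitution $c_i=w_i\|Q_ix\|$ gives
$$\Phi_\mu(S,x)=\max_c\big(2\langle Uc,x\rangle-\|Uc\|^2-\mu\|c\|^2\big)=\big\langle x,UU^T(UU^T+\mu I)^{-1}x\big\rangle.$$
Put $\varphi(h)=2kh/(1+2kh)$. Since $UU^T=N'H$ and $N'\le N$, we have $\Phi_\mu(S,x)\le\langle x,\varphi(H)x\rangle$, with equality when $N'=N$.

For $0\le h\le1$, the bounds $1-2kh\le(1-h)^{2k}\le(1+2kh)^{-1}$ give
$$\varphi(h)\le1-(1-h)^{2k}\le\min\{1,2kh\}\le2\varphi(h).\tag{5}$$
By (2) and Jensen's inequality,
$$\|x\|^2-\mathbb E\|z_k\|^2=\sum_{l<k}\mathbb E\langle z_l,Hz_l\rangle\ge\sum_{l<k}\langle x,H(I-H)^{2l}x\rangle.$$
The lower bound follows, because
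$$\sum_{l<k}h(1-h)^{2l}=\frac{1-(1-h)^{2k}}{2-h}\ge\frac{\varphi(h)}2.$$
The upper bound follows from (5) and $\mathbb E\|z_k\|^2\ge\|\mathbb Ez_k\|^2=\langle x,(I-H)^{2k}x\rangle$. ∎

With $n$ right-hand sides, $Q_i$ acts on $X$ by left multiplication. This changes only the multiplicities of the eigenvalues, so $\rho$ and $\gamma_\mu$ are unchanged.

**Lemma 3.** *Let $\mu\ge0$. Then $\mathbb E_S\Phi_\mu(S,x)\ge\gamma_\mu\|x\|^2$ for all $x$. With $n$ right-hand sides, equality holds for some $X$ of norm one. Moreover, for each $\varepsilon\in(0,1)$, some invertible $X$ of norm one has $\mathbb E_S\Phi_\mu(S,X)\le\gamma_\mu+\varepsilon$.*

*Proof.* The first statement follows from the definitions. For $R\succeq0$ with $\operatorname{tr}R=1$ and $\mathbf w=(w^S)$, put
$$\psi(R,\mathbf w)=\operatorname{tr}\big(R\,\mathbb E_SK_\mu(w^S)\big).$$
The weights are chosen separately for each $S$, so $\mathbb E_S\Phi_\mu(S,R^{1/2})=\sup_{\mathbf w}\psi(R,\mathbf w)$.

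The function $\psi$ is continuous, linear in $R$ and concave in $\mathbf w$, and $R$ ranges over a compact convex set. Under these conditions, the minimax theorem [18] gives
$$\min_R\sup_{\mathbf w}\psi=\sup_{\mathbf w}\min_R\psi=\gamma_\mu.$$
If $R$ is a minimizer, then $X=R^{1/2}$ gives equality. For the last statement, take $X=((1-\varepsilon)R+\varepsilon I/n)^{1/2}$ and use $K_\mu\preceq I$ and $\gamma_\mu\ge0$. ∎

*Proof of Theorem 1.* Write $V=V_{[M]}$. Since $x^{(t+1)}\perp V(x^{(t)})$ and $Q_i$ is symmetric,
$$\langle x^{(t)},Q_ix^{(t+1)}\rangle=\langle Q_ix^{(t)},x^{(t+1)}\rangle=0\qquad\text{for all }i.$$
So $x^{(t)}$ is orthogonal to $V(x^{(t+1)})$, which contains $x^{(t+1)}-x^{(t+2)}$. Therefore
$$\|x^{(t+1)}\|^2=\langle x^{(t)},x^{(t+1)}\rangle=\langle x^{(t)},x^{(t+2)}\rangle\le\|x^{(t)}\|\,\|x^{(t+2)}\|.$$
If $x^{(1)}\ne0$, induction shows that all iterates are nonzero and that the ratios $\|x^{(t+1)}\|/\|x^{(t)}\|$ are nondecreasing. This proves the lower bound.

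The upper bound follows from $\|F_{[M]}(x)\|=\min_w\|(I-\sum_iw_iQ_i)x\|$. The weights $w_i=1/M$ show that $\rho<1$.

Finally, $\gamma_0=1-\rho^2$. With $n$ right-hand sides, Lemma 3 therefore gives a start with $\|X^{(1)}\|=\rho\|X^{(0)}\|$. For this start the two bounds coincide. ∎

*Proof of Theorem 5.* Lemmas 2 and 3 give
$$\mathbb E(\|x^{(t+1)}\|^2\mid x^{(t)})\le(1-\gamma_\mu/2)\|x^{(t)}\|^2,$$
which we iterate. For the second statement, start from the invertible $X$ of Lemma 3. Every $Q_iX$ is nonzero, so Lemma 2 gives $\mathbb E\|X^{(1)}\|^2\ge1-2\gamma_\mu-2\varepsilon$. Let $\varepsilon\to0$. ∎

*Proof of Corollary 1.* Take $w_i^S=\theta(M/N)w_i$ for $i\in S$, and put
$$D=\sum_iw_i^2Q_i,\qquad a=\frac{M(N-1)}{N(M-1)}\le1.$$
A given client participates with probability $N/M$, and a given pair with probability $N(N-1)/(M(M-1))$. Expanding the square gives
$$\mathbb E_SK_\mu(w^S)=2\theta W-\theta^2(aW^2+cD).$$
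We have $W^2\preceq\lambda_{\max}(W)W$ and $D\preceq(\max_iw_i)W$. With $\theta=(\lambda_{\max}(W)+c\max_iw_i)^{-1}$, the right side is therefore at least $\theta W$. This proves the first bound.

If $N=M$ and $\tau_g\ge M$, then $c\le\frac12$. Also $W\succeq w_iQ_i$ gives $w_i\le\lambda_{\max}(W)$. Hence $\gamma_\mu\ge2/(3\kappa)$, and Theorem 5 applies. ∎

## 3 Examples

The following examples are calculations; we report no simulations.

### 3.1 A redundant client

Take (1) on the cycle $1234$, with $d=2$ and full participation. By Laman's theorem [19], the cycle is not generically rigid, but the cycle with a diagonal is. So from almost every start, FedRK with $\tau_g=\infty$ never reaches the solution. After adding the client $13$, whose equations already follow from the others, it does so in one round.

The cycle also shows that Theorem 1 needs an exact server. With $\tau_g=1$, each round averages the errors at the two ends of one edge. The sequence $12,34,23,41$ has positive probability and reaches the solution in the fourth round.

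### 3.2 Random participation

Take (1) on the complete graph, with $d$ fixed, $\nu\to\infty$ and
$$N=\tfrac\nu2\big(\log\nu+(d-1)\log\log\nu+c+o(1)\big).$$
Lew, Nevo, Peled and Raz [20, Corollary 1.2] consider the random graph with edge probability $(\log\nu+(d-1)\log\log\nu+c)/\nu$. They prove that it is generically rigid in $\mathbb R^d$ with probability tending to $\exp(-e^{-c}/(d-1)!)$. Rigidity is preserved by adding edges, so the same limit holds for $N$ uniformly chosen edges. Theorem 2 gives
$$\mathbb P(S^{(0)}\text{ is decisive})\longrightarrow\exp\big(-e^{-c}/(d-1)!\big).$$

### 3.3 Gaussian data

In Theorem 3, let all $r_i=r\le n-3$, let $2\le N\le n-3$, and take $x^{(0)}=e_1$. By rotational invariance, $Q_ie_1$ is a multiple of $\theta_ie_1+\xi_i$, where $\xi_i$ is uniform on the unit sphere of $e_1^\perp$ and independent of $\theta_i$. Here $\theta_i^2=B_i/(1-B_i)$ with $B_i=\|Q_ie_1\|^2\sim\mathrm{Beta}(\frac r2,\frac{n-r}2)$. Hence $\mathbb E\theta_i^2=r/(n-r-2)$.

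If $\Gamma$ is the Gram matrix of the vectors $\xi_i$, $i\in S$, then
$$\|F_S(e_1)\|^{-2}=\min\{\|z\|^2:z\perp V_S(e_1),\ \langle z,e_1\rangle=1\}=1+\theta^T\Gamma^{-1}\theta.$$
The number $1/(\Gamma^{-1})_{ii}$ is the squared distance from $\xi_i$ to the span of the others, which has law $\mathrm{Beta}(\frac{n-N}2,\frac{N-1}2)$. The off-diagonal entries of $\Gamma^{-1}$ have mean zero by sign symmetry. Therefore
$$\mathbb E\|F_S(e_1)\|^{-2}=1+\frac{Nr(n-3)}{(n-r-2)(n-N-2)}.$$

The first experiment of [1] has $n=1024$, $r=128$, $M=16$ and $N=5$. For these sizes the right side is less than $1.72$. With exact local solves, Lemma 1(a) and Jensen's inequality give $\mathbb E\|x^{(1)}\|^2\ge0.58$ for every $\tau_g$. With $N=16$ the right side is less than $3.33$, and Theorem 1 gives $\mathbb E\|x^{(t)}\|^2\ge0.3^t$ for the exact server. These expectations include the data.

## 4 Discussion

We have shown that server iterations reduce FedRK to a single round exactly when the participants form a decisive set, and we have identified these sets for pairwise differences and for Gaussian data. On every system with full participation, $M$ server iterations already give the rate of the best nonnegative weighting, up to a constant factor.

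All results assume exact local solves. For (1) this is a mild condition, because a client's $d$ rows are orthogonal and local RK is exact once each has been drawn. The sharpness statements in Theorems 1 and 5 use several right-hand sides, and with a single right-hand side the algorithm can be faster.

Two questions remain open here. One is the rate from a generic start when the graph is not rigid. The other is whether decisive sets can be recognized in deterministic polynomial time when each client holds two equations. This case contains planar rigidity and is not covered by Theorem 4.
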